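# Sharp Rank and Dimension Thresholds for Exemplar Clustering and Facility Location via Rectangle Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable solvers for exemplar clustering and facility location rely on a low-rank factorization of the dissimilarity matrix, while the constant-factor guarantees for rounding their output rely on the triangle inequality. We determine what low rank guarantees by itself. At rank three, and for every Bregman divergence in the plane, local search is a polynomial-time approximation scheme. At rank four, no constant factor is achievable unless P = NP, and no factor $(\log N)^{1-\epsilon}$ for $N$ samples is achievable unless NP has randomized quasi-polynomial algorithms. The greedy $O(\log N)$ ratio, which ignores the rank, is thus nearly optimal. For Bregman divergences, constant-factor approximation already fails in dimension three. The lower bounds come from two reductions that plant hypergraphs among axis-parallel rectangles. They show that neither covering points by rectangles nor hitting rectangles by given points has a constant-factor approximation, where to our knowledge only APX-hardness was known.

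## 1 Introduction

Exemplar clustering summarizes a data set by a few representatives drawn from a list of candidates. Each representative has a price, and each sample pays its dissimilarity to the closest representative. In operations research this is uncapacitated facility location. The model is attractive in learning because the dissimilarity can be a divergence between distributions, a negative log-likelihood, or the output of matrix completion. None of these need be a metric.

The known guarantees depend strongly on this distinction. For arbitrary nonnegative costs, the greedy algorithm has ratio $O(\log N)$ [14], matching the hardness of set cover [10]. For metrics, a factor 1.488 is achievable [15]; see [13] for recent work on the metric threshold. For squared Euclidean distance in any fixed dimension, local search is a polynomial-time approximation scheme (PTAS) [7, 8, 11]. The schemes of [1] cover other Bregman divergences, but require a fixed number of clusters and regularity of the divergence.

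Yen, Malioutov and Kumar [23] identified a different kind of structure. They observed that many dissimilarity matrices have low rank, and in particular that every Bregman divergence in dimension $d$ gives rank at most $d+2$. They used the factorization to solve the convex relaxation on up to a million samples. For the quality of the rounded solution they refer to the factor 1.488, which is a result about metrics. This leaves a basic question: does the low rank that makes the computation fast also make good clusterings possible to find?

In this paper we answer the question, for the uniform price used in [23], by locating two thresholds.

| Dissimilarity | Approximability |
|---|---|
| Rank at most 3, or any Bregman divergence with $d\le 2$ | PTAS (Theorem 1) |
| A fixed KL divergence with $d=3$ | No constant factor (Theorem 5) |
| Rank 4, or Itakura–Saito divergence with $d=4$ | No factor $(\log N)^{1-\epsilon}$ (Theorem 4) |

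The hardness proofs pass through two problems of computational geometry: covering points by given axis-parallel rectangles, and hitting such rectangles by given points. The best known ratios are logarithmic for the first and doubly logarithmic for the second [2]. Pach and Tardos [21] proved matching lower bounds for $\epsilon$-nets. Those bounds limit the rounding of the standard relaxation, but not other algorithms. As far as we know, the strongest computational lower bound for either problem was APX-hardness [3], and the hardness known for covering by halfspaces grows only with the dimension [19]. We rule out every constant factor for both rectangle problems.

Several ingredients are borrowed. Our rectangles have the prefix–suffix form found in [21] and in Pătraşcu's reduction from butterfly networks [22]. The union bound in Theorem 3 follows the argument of Chen, Pach, Szegedy and Tardos for random point sets [4]. The PTAS follows the separator analysis of local search in [8, 20]. The main new step is to embed a given hypergraph in the rectangles so that its cover number is preserved up to scaling and a constant factor.

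## 2 Problem Setup

The input consists of $N$ samples, $M$ candidate exemplars, a nonnegative $N\times M$ dissimilarity matrix $\mathbb D$, and a price $\lambda>0$. The goal is to minimize

$$F(S)=\lambda|S|+\sum_{i=1}^N\min_{j\in S}\mathbb D_{ij},\qquad \emptyset\ne S\subseteq[M]. \tag{1}$$

We write $F^*$ for the minimum. Problem (1) is the integer version of the convex program solved in [23],

$$\min_{W\ge0,\;W\mathbf 1=\mathbf 1}\ \operatorname{tr}(\mathbb D^TW)+\lambda\sum_j\max_iW_{ij}. \tag{2}$$

For a differentiable convex function $f$, the Bregman divergence between a sample $\boldsymbol x_i$ and a candidate $\boldsymbol\mu_j$ is

$$\mathbb D_{ij}=f(\boldsymbol x_i)-f(\boldsymbol\mu_j)-\langle\nabla f(\boldsymbol\mu_j),\boldsymbol x_i-\boldsymbol\mu_j\rangle. \tag{3}$$

Consider a feasible set cover instance with $N$ elements, $M$ sets and optimum $\kappa\ge1$. We say that $(\mathbb D,\lambda)$ *encodes* it if $\mathbb D_{ij}\le\lambda/N$ when set $j$ covers element $i$, and $\mathbb D_{ij}\ge\lambda M$ otherwise. A cover $S$ then costs between $\lambda|S|$ and $\lambda(|S|+1)$, and any other $S$ costs at least $\lambda M$. Hence

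$$\lambda\kappa\le F^*\le2\lambda\kappa. \tag{4}$$

Repeating a sample has the same effect as multiplying its row by the number of copies. We apply the definition to the multiplied rows.

## 3 Low-Rank & Bregman Dissimilarities from Rectangles

### 3.1 Digit Rectangles

Fix integers $m\ge2$ and $R\ge1$, and let $\mathbb Z_m=\{0,\dots,m-1\}$. A *digit point* is a pair of words $(x,y)\in\mathbb Z_m^R\times\mathbb Z_m^R$. A *digit rectangle of shape $(p,q)$* prescribes the digits $x_1,\dots,x_p$ and $y_{q+1},\dots,y_R$, and contains all digit points that agree with them. For a base $\beta\ge m$, we place $(x,y)$ in the plane at

$$X=\sum_{l=1}^Rx_l\beta^{R-l},\qquad Y=\sum_{l=1}^Ry_l\beta^{l-1}. \tag{5}$$

The prescribed digits are the leading digits of $X$ and of $Y$. Each digit rectangle is therefore cut out by an ordinary axis-parallel rectangle.

A list of points and a list of rectangles define two set cover problems. In the *covering* problem, the points are the elements and we choose rectangles. In the *hitting* problem, the rectangles are the elements and we choose points from the list.

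### 3.2 Exact Encodings

The Itakura–Saito divergence is (3) with $f(\boldsymbol x)=-\sum_l\ln x_l$. We also use the following strictly convex function on $\mathbb R^2\times(0,1)$:

$$f_3(\xi,\xi',z)=\frac{\xi^2}{2z}+\frac{\xi'^2}{2(1-z)}+z\ln z+(1-z)\ln(1-z).$$

Let the vector $(za,(1-z)c,z)$ represent the joint law of a binary label with bias $z$ and a unit-variance Gaussian feature with class means $a$ and $c$. The Bregman divergence of $f_3$ between two such vectors is the KL divergence between the two laws:

$$\frac z2(a-\tilde a)^2+\frac{1-z}2(c-\tilde c)^2+\mathrm{KL}(z\,\|\,\tilde z). \tag{6}$$

**Lemma 1 (Encodings).** *Consider digit instances with $N$ elements, $M$ sets and $m^R\le M$. A covering instance can be encoded in polynomial time by each of the following:*

*(a) a matrix $UV^T$, where $U$ and $V$ are positive and have four columns;*

*(b) the Itakura–Saito divergence in dimension four;*

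*(c) an integer matrix of rank at most five, with entries at most $(2NM)^{O(R)}$.*

*A hitting instance can be encoded in time $(2NM)^{O(R)}$ by*

*(d) the Bregman divergence of $f_3$, with repeated samples.*

All proofs are given in the appendix.

## 4 Optimization Algorithm

In this section we assume that

$$\mathbb D_{ij}=c_i+\langle u_i,v_j\rangle\ge0,\qquad u_i,v_j\in\mathbb R^3. \tag{7}$$

This includes every nonnegative matrix of rank three. It also includes every Bregman divergence in the plane: take $c_i=f(\boldsymbol x_i)$, $u_i=(\boldsymbol x_i,1)$, and

$$v_j=\bigl(-\nabla f(\boldsymbol\mu_j),\ \langle\nabla f(\boldsymbol\mu_j),\boldsymbol\mu_j\rangle-f(\boldsymbol\mu_j)\bigr).$$

**Algorithm 1** Local Search with parameters $\epsilon$ and $b$

1. Set $L=[M]$.
2. While some nonempty $L'$ satisfies $|L'\triangle L|\le16b$ and $F(L')\le F(L)-\epsilon\lambda$, replace $L$ by $L'$.
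3. Return $L$.

When a swap closes the exemplar of a sample, a metric analysis reroutes the sample by the triangle inequality. We reroute it through a separator of the convex hull of the vectors $v_j$.

**Lemma 2 (Convex Separators).** *There is an absolute constant $C_0$ with the following property. Let $(v_j)_{j\in T}$ be points of $\mathbb R^3$ such that the convex hull of any at most four of them contains at most eight others. For every integer $b\ge1$, there are a partition of $T$ into nonempty sets $P_s$ and sets $Z_s\subseteq T$ with*

$$|P_s|+|Z_s|\le16b,\qquad\sum_s|Z_s|\le C_0|T|/\sqrt b,$$

*such that for all $p\in P_s$, $q\in T\setminus P_s$ and $u\in\mathbb R^3$,*

$$\min_{j\in Z_s}\langle u,v_j\rangle\le\max\{\langle u,v_p\rangle,\langle u,v_q\rangle\}. \tag{8}$$

**Theorem 1 (Approximation Scheme at Rank Three).** *Assume (7). Let $0<\epsilon\le1/4$ and $b=\lceil C_0^2/\epsilon^2\rceil$. Algorithm 1 uses $N\cdot M^{O(1/\epsilon^2)}$ arithmetic operations and returns $L$ with $F(L)\le(1+8\epsilon)F^*$.*

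## 5 Hardness Analysis

### 5.1 Hypergraph Powers

Let $\tau(H)$ be the minimum size of a vertex cover of a hypergraph $H$. We use two published hardness results. In both, the number $\tau_0$ is part of the input.

**Fact A** [5]. There is a constant $c_0>0$ such that, for 3-regular graphs, it is NP-hard to distinguish $\tau\le\tau_0$ from $\tau\ge(1+2c_0)\tau_0$.

**Fact B** [12]. For every $k\ge4$, for $k$-partite $k$-uniform hypergraphs with the partition given, it is NP-hard to distinguish $\tau\le\tau_0$ from $\tau\ge(k/4)\tau_0$.

The gap proved in [12] is $k/2-1+1/(2k)-\epsilon$. For fixed $k$, vertex weights can be removed by rounding them and duplicating vertices.

We amplify these gaps by substitution, a standard device for labeled cut problems (see, e.g., [9]). Let $H=(V,E)$ be $k$-uniform with $k\ge2$, and let $H^1=H$. The hypergraph $H^t$ has vertex set $V^t$. Its edges are the sets $\bigcup_{v\in e}\{v\}\times e_v$, where $e\in E$ and each $e_v$ is an edge of $H^{t-1}$. It is $k^t$-uniform and has at most $|E|^{k^t}$ edges.

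A hypergraph is *$(\theta,\gamma)$-robust* if every set containing at most a $\theta$ fraction of the vertices is disjoint from at least a $\gamma$ fraction of the edges.

A *layered graph* has node sets $Q_0,\dots,Q_R$. Each arc goes from some $Q_{i-1}$ to $Q_i$ and carries a label $(i,v)$ with $v\in[n]$. A *full path* runs from $Q_0$ to $Q_R$. A *label cut* is a set of labels that meets every full path.

**Lemma 3 (Powers).**

*(a) $\tau(H^t)=\tau(H)^t$.*

*(b) If $H$ is regular, so is $H^t$. If $H$ is $(\theta,\gamma)$-robust, then $H^t$ is $(\theta^t,\gamma^{k^t})$-robust.*

*(c) Suppose $H$ is $k$-partite, with parts of size $n_0$ and maximum degree $d_0$. Then the edges of $H^t$ are the label sets of the full paths of a layered graph with $R=k^t$, $n=n_0^t$ and $(k|E|)^t$ arcs. Each label is on at most $d_0^t$ arcs.*

### 5.2 Covering Points by Rectangles

We split the label of layer $i$ into two shares $x_i$ and $y_i$. A rectangle of shape $(i,i-1)$ prescribes both shares of layer $i$, and exactly one share of every other layer. It therefore stands for a single label.

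A cover could still try to use the remaining shares to coordinate its choices across layers. We prevent this by combining the shares through a strong form of two-source extractor [6].

Call $g:\mathbb Z_m^2\to[n]$ a *$(\Delta,\delta)$-mixer* if, for every $v\in[n]$ and every union $U$ of at most $\Delta$ product sets $A\times B\subseteq\mathbb Z_m^2$,

$$|g^{-1}(v)|\le\frac{2m^2}{n}\qquad\text{and}\qquad|U|\le2n\,|U\cap g^{-1}(v)|+\delta m^2. \tag{9}$$

**Lemma 4 (Mixers).** *Let $\Delta\ge1$ and $0<\delta<1$.*

*(a) For $m=\lceil32n\Delta/\delta\rceil$, a uniformly random $g$ is a $(\Delta,\delta)$-mixer with probability at least $0.99$.*

*(b) If $n$ is prime, a $(\Delta,\delta)$-mixer with $m\le n^34^\Delta/\delta^2$ can be constructed deterministically in time $\mathrm{poly}(m)$.*

Given a layered graph and a function $g$, define a covering instance as follows.

- The points are all $(x,y)$ for which $(1,g(x_1,y_1)),\dots,(R,g(x_R,y_R))$ are the labels of a full path.
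- The rectangles are all digit rectangles of shapes $(i,i-1)$ for $1\le i\le R$. We write them as $[x_{\le i};y_{\ge i}]$ and give each the label $(i,g(x_i,y_i))$.

This instance has $N\le m^{2R}$ and $M=Rm^{R+1}$.

**Theorem 2 (From Label Cuts to Rectangle Covers).** *Suppose each label is on at most $\Delta$ arcs, the minimum label cut has size $\tau\ge1$, and $g$ is a $(\Delta,\frac1{2nR})$-mixer. With $\omega=m^{R+1}/n$, the optimum $\kappa$ of the covering instance satisfies*

$$\omega\tau/4\le\kappa\le2\omega\tau.$$

The loss does not grow with $R$. Moreover, the mixer depends on the number of arcs and not on the much larger number of paths. These two properties give the exponent $1-\epsilon$ in Theorem 4.

### 5.3 Hitting Rectangles by Points

Let $H$ be a regular $k$-uniform hypergraph with edges $e_0,\dots,e_{m-1}$. Each word $w\in\mathbb Z_m^R$ is a *slot*, and its *type* is the edge with index $\sum_lw_l\bmod m$. A slot holds $k$ tokens, one labeled by each vertex of its type. A *line in direction $i$* consists of $m$ slots that agree outside coordinate $i$, so it contains each type exactly once.

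We shuffle the tokens in $R$ stages. At stage $i$, independently for each line in direction $i$ and each vertex $v$, the tokens labeled $v$ in that line are permuted uniformly at random among their positions.

A token that starts in slot $y$ and ends in slot $x$ becomes the digit point $(x,y)$. After stage $i$ it occupies the slot $(x_1,\dots,x_i,y_{i+1},\dots,y_R)$. Thus each digit rectangle of shape $(i,i)$ contains exactly the tokens in one slot after stage $i$. The hitting instance consists of these $N=Rm^R$ rectangles, for $1\le i\le R$, and the $M=km^R$ tokens.

**Theorem 3 (From Vertex Covers to Hitting Sets).** *If $H$ has a vertex cover containing an $\alpha$ fraction of its vertices, then $\kappa\le\alpha M$. If $H$ is $(\theta,\gamma)$-robust and $R\ge20k^24^k/\gamma$, then $\kappa>\theta M/4$ with probability at least $1-e^{-M}$.*

### 5.4 Hardness of Exemplar Clustering

**Theorem 4 (Hardness at Rank Four).** *Consider problem (1) on matrices $UV^T$, where $U$ and $V$ are positive and have four columns.*

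*(i) It is NP-hard to approximate within any constant factor.*

*(ii) For every $\epsilon\in(0,1)$, it has no polynomial-time $(\log N)^{1-\epsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

*Both statements also hold for the Itakura–Saito divergence in dimension four, and for covering planar points by axis-parallel rectangles. Statement (i) also holds for rank-five matrices with polynomially bounded integer entries.*

**Theorem 5 (Hardness in Dimension Three).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, problem (1) with the Bregman divergence of $f_3$ has no polynomial-time constant-factor approximation. The same holds for hitting axis-parallel rectangles by given points in the plane.*

## 6 Consequences and Limitations

**Rounding the relaxation.** Under (7), program (2) has a constant integrality gap, by filtering [16]. Given a feasible $W$, put $y_j=\max_iW_{ij}$ and $K=\sum_jy_j$. The candidates that cost sample $i$ at most twice its fractional cost have $y$-mass at least $1/2$, and they are cut out by a halfspace of $\mathbb R^3$. A $1/(2K)$-net for halfspaces meets all these sets, and one of size $O(K)$ exists [18]. At rank four, Theorem 4 shows that no polynomial-time relaxation and rounding can recover a constant factor unless P = NP.

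**Candidates equal to samples.** Our hard instances list the candidates separately from the samples. For matrices, this can be avoided at a constant cost in rank. Given the encoding $\mathbb D$ of Lemma 1(a), let $A_{ii'}=\lambda M(i-i')^2$ and form

$$\begin{pmatrix}A&\mathbb D\\ \mathbb D^T&0\end{pmatrix}.$$

This matrix is symmetric and nonnegative, with zero diagonal and rank at most 11. The new rows cost nothing once any rectangle is chosen. A point chosen as an exemplar serves no other point at cost below $\lambda M$, so for covering purposes it can be replaced by a rectangle containing it. Hence (4) still holds, and so do both parts of Theorem 4.

**What remains open.** Theorem 1 uses a uniform price, and its running time is far from linear. The rank-four instances have entries with polynomially many bits, and we obtain polynomially bounded entries only at rank five. We do not close the gap between $(\log N)^{1-\epsilon}$ and $\log N$, or determine how fast the optimal ratio grows in dimension three.

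## Appendix A: Proof of Lemma 1

**Parts (a) and (b).** Take $\beta=m$ in (5). All coordinates are then integers in $[0,M]$. Let $B=(8NM)^3$. Represent the point $(X,Y)$ and the rectangle $[a,a']\times[c,c']$ by

$$\boldsymbol x=(B^{-X},B^{X},B^{-Y},B^{Y}),\qquad\boldsymbol\mu=(B^{-a},B^{a'},B^{-c},B^{c'}).$$

Let $\rho_1,\dots,\rho_4$ be the coordinatewise ratios of $\boldsymbol x$ to $\boldsymbol\mu$. If the point lies in the rectangle, all four are in $[B^{-M},1]$. Otherwise one of them is at least $B$.

For (a), take $\lambda=1$ and $\mathbb D_{ij}=\frac1{4N}\sum_l\rho_l$. This is an inner product of positive vectors in $\mathbb R^4$. It is at most $1/N$ inside the rectangle and at least $B/(4N)\ge M$ outside.

For (b), the divergence is $\sum_l(\rho_l-1-\ln\rho_l)$, a sum of nonnegative terms. Take $\lambda=\lceil4NM\ln B\rceil$. The divergence is at most $4M\ln B\le\lambda/N$ inside, and at least $B-1-\ln B\ge\lambda M$ outside.

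In both cases the vectors have polynomial bit length.

**Part (c).** Let $\Gamma=8NM$ and $\beta=m\Gamma$. For a rectangle of shape $(p,q)$, put $\sigma=\beta^{R-p}$ and $\sigma'=\beta^q$. Let $(a,c)$ be the position of its digit point whose free digits are all zero. Define

$$\Phi=\frac{(X-a)^2}{\sigma^2}+\frac{(Y-c)^2}{\sigma'^2}.$$

The free digits contribute to $X-a$ an amount between $0$ and $\sigma(m-1)/(\beta-1)\le\sigma/\Gamma$. The other digits contribute a multiple of $\sigma$, which is zero exactly when they agree with the prescribed ones. The same holds for $Y-c$ and $\sigma'$. Hence

$$\Phi\le2/\Gamma^2\ \text{ inside the rectangle},\qquad\Phi\ge1/4\ \text{ outside}. \tag{10}$$

Take $\mathbb D_{ij}=\beta^{2R}\Phi$ and $\lambda=2N\beta^{2R}/\Gamma^2$. These are integers of the stated size, and they form an encoding by (10). Each column is a linear combination of $X^2,X,Y^2,Y,1$, so the rank is at most five.

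**Part (d).** Keep the notation of (c), but let the rectangles be the samples. For each rectangle, define the positive integers $w=\beta^{2R}/\sigma^2$ and $w'=\beta^{2R}/\sigma'^2$. Create $w+w'\le2\beta^{2R}$ copies of the sample with bias $z=w/(w+w')$ and class means $\Gamma a,\Gamma c$. For each point, create the candidate with bias $1/2$ and class means $\Gamma X,\Gamma Y$.

Since $0\le\mathrm{KL}(z\|1/2)<1$, formula (6) shows that the total cost of the copies lies between $\beta^{2R}\Gamma^2\Phi/2$ and $\beta^{2R}(\Gamma^2\Phi/2+2)$. By (10), it is at most $3\beta^{2R}$ inside and at least $\beta^{2R}\Gamma^2/8$ outside. The price $\lambda=3N\beta^{2R}$ gives an encoding. ∎

## Appendix B: Proofs for the Optimization Algorithm

### B.1 Proof of Lemma 2

If $|T|\le3$, take one part and $Z_1=\emptyset$. Otherwise we may assume that no four points are coplanar. Indeed, the hypothesis survives all sufficiently small perturbations. Along a sequence of generic perturbations tending to zero, some choice of the sets $P_s,Z_s$ occurs infinitely often, and (8) passes to the limit.

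The convex hull is now a simplicial polytope with at most $2|T|$ facets. Fix a vertex $v_a$. Every point lies in the convex hull of $v_a$ and some facet; assign it to one such facet. By hypothesis, each facet receives at most 12 points.

The adjacency graph of the facets is planar, connected and 3-regular. By the planar separator theorem [17], deleting $O(|T|/\sqrt b)$ of its nodes leaves components of size at most $b$. Treat each component and each deleted node as a group of facets. Call an edge of the polytope a *boundary edge* if its two facets belong to different groups. There are $O(|T|/\sqrt b)$ boundary edges.

Let $P_s$ be the set of points assigned to group $s$. If there is only one group, let $Z_1=\emptyset$. Otherwise let $Z_s$ consist of $a$ and the endpoints of the boundary edges of group $s$. Then $|P_s|\le12b$ and $|Z_s|\le3b+1$. When there are several groups, each has a boundary edge, so $\sum_s|Z_s|$ is at most six times the number of boundary edges. Discard the indices $s$ with $P_s=\emptyset$.

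To prove (8), let $t$ be its right-hand side. If $\langle u,v_a\rangle\le t$, we are done. Otherwise the facets assigned to $p$ and to $q$ each have a vertex of value at most $t$.

The vertices of value at most $t$ induce a connected subgraph of the polytope's graph. This is because each has a nonincreasing path to the minimizing face, and that face has a connected graph. Join the two vertices by a path in this subgraph, starting at the facet of $p$.

Consider the first vertex of the path that lies on a facet outside group $s$. It also lies on a facet of group $s$: either it is the initial vertex, or it shares a facet with its predecessor. Among the facets around this vertex, some facet of group $s$ is adjacent to a facet of another group. The vertex is therefore an endpoint of a boundary edge of group $s$, and it belongs to $Z_s$. ∎

### B.2 Proof of Theorem 1

Since $F([M])\le F^*+\lambda M$, the algorithm makes at most $M/\epsilon$ improvements. Each is found by examining $M^{O(b)}$ sets.

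Let $L$ be the output, let $O$ be optimal, and put $T=L\cup O$. Suppose the hull of at most four points of $T$ contained five other points of $L$. Replacing those five by the hull's generating points would increase no sample's cost, by (7), and would save at least $\lambda$. This contradicts termination. The same replacement is impossible for $O$ by optimality. So Lemma 2 applies to $T$, and $\sum_s|Z_s|\le\epsilon|T|$.

Define

$$L_s=(L\setminus P_s)\cup(O\cap P_s)\cup Z_s.$$

Each $L_s$ is nonempty and differs from $L$ in at most $16b$ elements. Also,

$$\sum_s(|L_s|-|L|)\le|O|-|L|+\epsilon|T|.$$

Fix a sample $i$. Let $p\in P_s$ be its best exemplar in $L$, let $q\in P_{s'}$ be its best exemplar in $O$, and put $\eta=\mathbb D_{iq}-\mathbb D_{ip}$. Every swap other than swap $s$ keeps $p$, so it does not increase the sample's cost.

- If $s=s'$, swap $s$ opens $q$ and changes the cost by at most $\eta$.
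- If $s\ne s'$, swap $s'$ has both $p$ and $q$ open and changes the cost by at most $\min(\eta,0)$. By (8), swap $s$ changes it by at most $\max(\eta,0)$.

In either case the changes sum to at most $\eta$. There are at most $|T|$ swaps, and none improves $F$ by $\epsilon\lambda$. Hence

$$-\epsilon\lambda|T|\le\sum_s\bigl(F(L_s)-F(L)\bigr)\le F(O)-F(L)+\epsilon\lambda|T|.$$

Nonnegativity of $\mathbb D$ gives $\lambda|T|\le F(L)+F(O)$. Therefore

$$F(L)\le\frac{1+2\epsilon}{1-2\epsilon}F(O)\le(1+8\epsilon)F^*.\qquad∎$$

## Appendix C: Proofs for the Hardness Analysis

### C.1 Proof of Lemma 3

For $C\subseteq V^t$, let $C_v=\{w:(v,w)\in C\}$.

(a) The set $C$ covers $H^t$ exactly when $\{v:C_v\text{ covers }H^{t-1}\}$ covers $H$. Thus $\tau(H^t)=\tau(H)\,\tau(H^{t-1})$.

(b) If $H$ is regular, induction shows that a uniformly random vertex of a uniformly random edge of $H^t$ is uniform on $V^t$. So $H^t$ is regular.

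For robustness, suppose $H^{t-1}$ is $(\theta^{t-1},\gamma_{t-1})$-robust, and let $C$ have density at most $\theta^t$. At most a $\theta$ fraction of the vertices $v$ have $C_v$ of density greater than $\theta^{t-1}$. A random edge $e$ avoids those vertices with probability at least $\gamma$. Given such an $e$, all the independent choices $e_v$ avoid their sets $C_v$ with probability at least $\gamma_{t-1}^k$. We may therefore take

$$\gamma_t=\gamma\,\gamma_{t-1}^k=\gamma^{1+k+\dots+k^{t-1}}\ge\gamma^{k^t}.$$

(c) Let $G_0$ be a single arc labeled by the empty word. To build $G_t$, take a source and a sink. For each edge $(v_1,\dots,v_k)$ of $H$, listed in the order of the parts, join them by a separate chain of $k$ copies of $G_{t-1}$. In the $i$-th copy, prefix every label by $v_i$.

By induction, the label sets of the full paths are the edges of $H^t$. The layer of a label is determined by the parts containing its $t$ coordinates, so each of the $k^t$ layers has its own $n_0^t$ labels. Each step multiplies the number of arcs by $k|E|$, and the largest multiplicity of a label by at most $d_0$. ∎

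### C.2 Proof of Lemma 4

(a) There are at most $4^{m\Delta}$ sets $U$. The second inequality in (9) is trivial unless $|U|>\delta m^2$. In that case $|U\cap g^{-1}(v)|$ is binomial with mean $|U|/n\ge32m\Delta$. By the Chernoff bound, it falls below half its mean with probability at most $e^{-4m\Delta}$.

The first inequality fails for a given $v$ with probability at most $e^{-m^2/(3n)}$. Since $m\ge32n$, the total failure probability is at most

$$n4^{m\Delta}e^{-4m\Delta}+ne^{-m^2/(3n)}\le2ne^{-2m}<0.01.$$

(b) Let $m=n^\ell$ be the least power of $n$ with $\sqrt m\ge n2^\Delta/\delta$. Identify the digits with $\mathbb F_n^\ell$, and let $g(x,y)=\langle x,y\rangle$.

Let $\zeta$ be a primitive $n$-th root of unity. For $s\ne0$ in $\mathbb F_n$, the matrix $(\zeta^{s\langle x,y\rangle})_{x,y}$ is $\sqrt m$ times a unitary matrix. Its sum over any product set therefore has absolute value at most $m^{3/2}$.

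Grouping the digits $x$ by the product sets whose first factor contains them writes $U$ as a disjoint union of at most $2^\Delta$ product sets. Expanding the indicator of $g=v$ in characters gives

$$\Bigl|\,|U\cap g^{-1}(v)|-|U|/n\,\Bigr|\le2^\Delta m^{3/2}\le\delta m^2/n.$$

Both inequalities in (9) follow, the first by taking $U=\mathbb Z_m^2$. ∎

### C.3 Proof of Theorem 2

**Upper bound.** Choose every rectangle whose label belongs to a minimum label cut. The $R$ rectangles containing a point carry the labels of a full path, so one of them is chosen. By (9), each label belongs to at most $m^{R-1}\cdot2m^2/n=2\omega$ rectangles. Hence $\kappa\le2\omega\tau$.

**Lower bound.** Let $S$ be a cover. We use it to build a label cut from every pair of words $(x,y)$, whether or not that pair is a point of the instance.

For $0\le i\le R$, call a node $q\in Q_i$ *live* if there is a word $x'$ with $x'_{\le i}=x_{\le i}$ such that

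1. some path from $q$ to $Q_R$ has the labels $(l,g(x'_l,y_l))$ for $l=i+1,\dots,R$, and
2. none of the rectangles $[x'_{\le l};y_{\ge l}]$ with $l>i$ belongs to $S$.

Let $\Lambda_i\subseteq Q_i$ be the set of live nodes. By its definition,

$$\Lambda_i\text{ depends only on }x_{\le i}\text{ and }y_{>i}. \tag{11}$$

We have $\Lambda_R=Q_R$. We also have $\Lambda_0=\emptyset$, because a witness $x'$ would give an uncovered point $(x',y)$ of the instance.

Let $C(x,y)$ be the set of labels of arcs that go from a node that is not live to a live node. Every full path contains such an arc, so $C(x,y)$ is a label cut.

Fix a label $(i,v)$ and the digits $x_{<i}$ and $y_{>i}$. By (11), the set $\Lambda_{i-1}$ is now a function of $y_i$ alone, and $\Lambda_i$ is a function of $x_i$ alone. The pairs $(x_i,y_i)$ for which $(i,v)\in C(x,y)$ therefore form the set

$$U=\bigcup_{\text{arcs }q\to q'\text{ labeled }(i,v)}\{x_i:q'\in\Lambda_i\}\times\{y_i:q\notin\Lambda_{i-1}\}.$$

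This is a union of at most $\Delta$ product sets.

We claim that if $(x_i,y_i)\in U$ and $g(x_i,y_i)=v$, then $[x_{\le i};y_{\ge i}]\in S$. Take an arc $q\to q'$ labeled $(i,v)$ with $q$ not live and $q'$ live, and take a witness $x'$ for $q'$. Since $x'_i=x_i$, the arc has label $(i,g(x'_i,y_i))$. If $[x_{\le i};y_{\ge i}]$ were not in $S$, prepending the arc to the witnessing path would make $q$ live. This proves the claim.

Let $S_{i,v}$ be the set of rectangles of $S$ with label $(i,v)$. By the claim, the sum of $|U\cap g^{-1}(v)|$ over all $m^{R-1}$ choices of $(x_{<i},y_{>i})$ is at most $|S_{i,v}|$. For uniformly random words $x$ and $y$, inequality (9) gives

$$\Pr[(i,v)\in C(x,y)]\le\frac{2n|S_{i,v}|}{m^{R+1}}+\frac1{2nR}.$$

Summing over the $nR$ labels,

$$\tau\le\mathbb E|C(x,y)|\le\frac{2|S|}{\omega}+\frac12.$$

Since $\tau\ge1$, this gives $|S|\ge\omega\tau/4$. ∎

### C.4 Proof of Theorem 3

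At every stage, the labels of the tokens in a slot form an edge of $H$. The tokens labeled by a vertex cover therefore hit all rectangles. By regularity they number $\alpha M$.

Now suppose $H$ is $(\theta,\gamma)$-robust, and let $d_0$ be its degree. Fix a set $S$ of at most $\theta M/4$ tokens, identified by their initial positions. Condition on the stages before stage $i$.

At least half of the $m^{R-1}$ lines in direction $i$ have at most a $\theta/2$ fraction of their tokens in $S$. Consider such a line. It holds $d_0$ tokens of each vertex. Call a vertex *heavy* if more than half of these are in $S$. At most a $\theta$ fraction of the vertices are heavy, so at least $\gamma m$ edges contain no heavy vertex.

Among those edges, choose a maximal family $\mathcal M$ in which each vertex has degree at most $\lceil d_0/4\rceil$. At most $4k|\mathcal M|/d_0$ vertices attain this bound, and every omitted edge contains one of them. Hence $\gamma m\le(1+4k)|\mathcal M|$, and so $|\mathcal M|\ge\gamma m/(5k)$.

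Reveal the new contents of the slots with types in $\mathcal M$, one slot at a time. When a slot is revealed, each of its vertices has had fewer than $d_0/4$ tokens placed. So at least $d_0/4$ of that vertex's remaining tokens lie outside $S$. The permutations of different vertices are independent. The slot therefore avoids $S$ with conditional probability at least $4^{-k}$.

Over all lines and stages we reveal at least $R\gamma m^R/(10k)$ such slots. Consequently,

$$\Pr[S\text{ hits every rectangle}]\le\exp\Bigl(-\frac{R\gamma m^R}{10k\,4^k}\Bigr)\le e^{-2M}.$$

A union bound over at most $2^M$ sets $S$ completes the proof. ∎

### C.5 Proof of Theorem 4

Let $H$ be a $k$-partite $k$-uniform hypergraph with the promise that $\tau(H)\le\tau_0$ or $\tau(H)\ge\varphi\tau_0$, where $\varphi>1$. Add isolated vertices so that the parts have equal size. Apply Lemma 3(c), Theorem 2 and Lemma 1. By Lemma 3(a) and (4), the two cases give

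$$F^*\le4\lambda\omega\tau_0^t\qquad\text{and}\qquad F^*\ge\lambda\omega\varphi^t\tau_0^t/4.$$

Any approximation ratio below $\varphi^t/16$ distinguishes them. The same is true for the covering instance itself.

**(i)** Start with a graph from Fact A and color it properly with four colors. Extend each edge by two private vertices of the two missing colors. The result is a 4-partite 4-uniform hypergraph with the same cover number and maximum degree three. Here $\varphi=1+2c_0$.

Choose a constant $t$ such that $\varphi^t/16$ exceeds the desired ratio. Then $R=4^t$ and $\Delta=3^t$ are constants. Add unused labels, at most doubling $n$, so that $n$ is prime, and take the mixer of Lemma 4(b). The reduction is deterministic and runs in polynomial time. Since $R$ is constant, the entries in Lemma 1(c) are polynomially bounded.

**(ii)** Choose $k\ge4$ with $k^{\epsilon/2}\ge4$ and use Fact B, so that $\varphi=k/4\ge k^{1-\epsilon/2}$. Let $s$ be the size of $H$, and let $t$ be the least integer with $R=k^t\ge(\log s)^{4/\epsilon}$.

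We have $n,\Delta\le s^t$, so Lemma 4(a) supplies a mixer with $m=s^{O(t)}$, with probability at least $0.99$. For large $s$,

$$\log(N+M)=O(Rt\log s)\le R^{1+\epsilon/3}.$$

Since $R$ is polylogarithmic in $s$, the reduction takes time $2^{\mathrm{polylog}\,s}$. Finally, for large $s$,

$$\bigl(\log(N+M)\bigr)^{1-\epsilon}\le R^{1-2\epsilon/3}<\frac{R^{1-\epsilon/2}}{16}\le\frac{\varphi^t}{16}.$$

A polynomial-time $(\log N)^{1-\epsilon}$-approximation would therefore decide an NP-hard problem with bounded error in quasi-polynomial time. ∎

### C.6 Proof of Theorem 5

Let $H$ be a 3-regular graph on $n_0$ vertices from Fact A. Every vertex cover has at least $n_0/2$ vertices, so we may assume $\tau_0\ge n_0/2$. Put $\alpha=\tau_0/n_0$ and $\theta=(1+c_0)\alpha$.

If $\tau(H)\ge(1+2c_0)\tau_0$, then every set of at most $(1+c_0)\tau_0$ vertices misses at least $c_0\tau_0$ edges. Otherwise, adding one endpoint of each missed edge would give a cover that is too small. There are $3n_0/2$ edges, so in this case $H$ is $(\theta,c_0/3)$-robust.

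Fix a constant $t$. By Lemma 3, the hypergraph $H^t$ is regular, $2^t$-uniform and of polynomial size. In the first case of Fact A it has a cover of density at most $\alpha^t$. In the second case it is $(\theta^t,\gamma)$-robust for the constant $\gamma=(c_0/3)^{2^t}$.

Theorem 3 therefore applies with a constant $R$ and produces a hitting instance of polynomial size. The first case gives $\kappa\le\alpha^tM$. The second gives $\kappa>\theta^tM/4$ with probability at least $1-e^{-M}$.

By Lemma 1(d) and (4), we obtain in polynomial time an instance of (1) for the divergence of $f_3$ with gap at least $(1+c_0)^t/8$. Since $t$ is an arbitrary constant, both statements follow. ∎
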